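# The Communication Complexity of Efficient Allocation with Independent Valuations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the expected number of bits needed to allocate $L$ items efficiently among a fixed number $N$ of agents whose valuations are drawn independently from known distributions. For the least favorable distributions the answer is $2^{L/2+o(L)}$ with two agents, and $\beta^{L+o(L)}$ with three or more, where $\beta=(27/4)^{2/9}\approx1.529$. This holds for both unrestricted and submodular valuations. With homogeneous items the answer is $L^{1-1/N+o(1)}$. The upper bounds come from a price adjustment process that halts with probability one at an exactly efficient allocation, even when values are real numbers. For discrete valuations and any number of agents, we also show that a share $1/c$ of the maximum expected surplus, $c\ge2$, can be realized with $2^{O(L\log c/c^2)}$ expected bits, up to polynomial factors. For fixed $c$ and $N>c$, this exponent is optimal up to a factor $O(\log c)$.

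## 1 Introduction

Nisan and Segal (2002) showed that allocating $L$ items efficiently takes $2^{L-o(L)}$ bits in the worst case. With real-valued valuations, no bounded number of bits suffices even for one item. Auction theory, however, usually assumes that valuations are drawn independently from commonly known distributions. For this model, Nisan and Segal showed only that two agents may need $2^{L/2-o(L)}$ bits on average to realize 99.5% of the expected surplus.

This paper asks how much communication independence by itself is guaranteed to save. We assume nothing about the individual distributions. In particular, one agent's values for different bundles may be correlated in any way. To our knowledge, no general improvement on full revelation was known for exact efficiency in this model.

Our main result identifies the exponent. For two agents, the bound of Nisan and Segal turns out to be attainable under every independent prior. A third agent makes the problem exponentially harder, raising the burden from about $1.414^L$ to about $1.529^L$ bits. Further agents do not change the exponent. We prove this for any fixed $N$ with real-valued valuations, and for subexponentially many agents when each value has subexponentially many bits.

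The number three comes from a trade-off. When $j$ agents split the items evenly, each has about $n=2^{h(1/j)L}$ relevant bundles, where $h$ is the binary entropy function. Coordinating $j$ independent agents with $n$ options each costs about $n^{1-1/j}$. The resulting exponent $(1-1/j)h(1/j)$ is largest at $j=3$.

The upper bounds use an unusual tatonnement. All agents but one face prices at which, given the public information, every bundle is equally likely to be among their favorites. The remaining agent proposes an allocation. Whatever he proposes, the probability that it is accepted is then the same. An accepted proposal confines the search for anything better to short lists of favorites.

We also consider approximation. Revealing the values of all bundles of at most $L/c$ items, and of the grand bundle, gives an $O(c)$-approximation with exponent $O(L\log c/c)$. We show that independence reduces the exponent to $O(L\log c/c^2)$, and that it cannot fall below order $L/c^2$. The lower bound replaces the 99.5% of Nisan and Segal by $1/N+\varepsilon$. This is the best possible constant, since auctioning the grand bundle realizes $1/N$.

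The closest work in communication complexity concerns set disjointness under product distributions. Babai, Frankl, and Simon (1986) showed that two players need about $\sqrt n$ bits on a universe of size $n$; see also Bottesch, Gavinsky, and Klauck (2015) and Hunter et al. (2026). Dershowitz, Oshman, and Roth (2021) obtained the exponent $1-1/N$ for $N$ players. Their protocols test whether sets intersect, with bounded error. Our basic upper bound attains the same exponent for maximizing a sum of arbitrary real-valued functions over an arbitrary feasible set, with no error and no dependence on precision. Our lower bounds combine a variant of theirs with known families of partitions, using the type of reduction introduced by Nisan (2002).

Section 2 presents the model. Sections 3 and 4 prove the basic upper and lower bounds. Section 5 applies them to exact efficiency for three classes of valuations, and Section 6 treats approximation.

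## 2 Setup

We write $L$ for both the set of items and its size. Each of $N\ge2$ agents privately knows a valuation $u^i:2^L\to[0,1]$, which is nondecreasing and has $u^i(\emptyset)=0$. Such valuations are called *unrestricted*. They are *submodular* if the marginal value of an item is nonincreasing in the bundle, and *homogeneous* if $u^i(S)$ depends only on $|S|$. They are *discrete with precision $R$* if all values are multiples of $1/R$.

An allocation is a list $(S_1,\dots,S_N)$ of disjoint bundles. Its surplus is $\sum_iu^i(S_i)$, and $\mathrm{OPT}$ denotes the maximum surplus.

An *independent prior* is a product distribution $D=D_1\times\dots\times D_N$ over valuations. In a *protocol*, which may depend on $D$, the agents broadcast bits. The transcript so far determines who speaks next, whether the protocol halts, and what it outputs. Agents may toss private coins, have unlimited computing power, and follow their instructions.

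The *cost* of a protocol is its expected number of bits. It is *exactly efficient* if, with probability one, it halts with a surplus-maximizing outcome. The *burden under independence* of a class of valuations is the supremum, over independent priors on the class, of the infimum cost of exactly efficient protocols.

We repeatedly use the *rectangle property*. The event that a given transcript occurs is a product of events about the individual agents' valuations and coins. Hence the agents remain independent conditional on any transcript, and their conditional distributions are public.

Logarithms are binary, except for $\ln$. We write $H$ for Shannon entropy and $\mathrm{KL}$ for relative entropy. Recall that at most $2^{h(\alpha)L}$ bundles have size at most $\alpha L$ when $\alpha\le1/2$.

## 3 The Basic Upper Bound

Consider first one item and two agents with atomless distributions. Set a price equal to the median of agent 2's value, and let each agent say on which side of it his value lies. With probability $1/2$ the answers differ and the winner is known. Otherwise, repeat with agent 2's conditional median. The expected cost is four bits.

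To extend this, we need a substitute for the median. The following lemma adapts the duality argument for semi-discrete transport (Aurenhammer, Hoffmann, and Aronov 1998).

**Lemma 1** *Let $v$ be a bounded random vector in $\mathbb R^B$, where $|B|=n$, and let $1\le m\le n$. There are prices $p\in\mathbb R^B$ and a randomized rule assigning to $v$ a set $X\subset B$ of size $m$, such that*

*(a) $v(b)-p(b)\ge v(b')-p(b')$ for all $b\in X$ and $b'\notin X$;*

*(b) $\Pr\{b\in X\}=m/n$ for all $b\in B$.*

**Proof.** We may assume $m<n$. Consider the continuous function

$$F(p)=\mathbb E\max_{|X|=m}\sum_{b\in X}\big(v(b)-p(b)\big)+\frac mn\sum_{b\in B}p(b).$$

It is unchanged when a constant is added to all prices. If $p\ne0$ and $\sum_bp(b)=0$, the $m$ lowest prices have a negative sum. Thus $F\to\infty$ as $p\to\infty$ in this hyperplane, and $F$ has a global minimizer $p$.

Let $\mathcal A(v)$ be the family of sets attaining the maximum at $p$. All of them satisfy (a). Random tie-breaking can produce any vector of inclusion probabilities in the polytope

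$$Q=\sum_{\mathcal A}\Pr\{\mathcal A(v)=\mathcal A\}\,\mathrm{conv}\{\mathbf 1_X:X\in\mathcal A\}.$$

If $(m/n)\mathbf 1\notin Q$, some vector $y$ satisfies $\min_{z\in Q}y\cdot z>(m/n)\,y\cdot\mathbf 1$. By bounded convergence, the one-sided derivative of $F$ at $p$ in direction $y$ is

$$-\min_{z\in Q}y\cdot z+(m/n)\,y\cdot\mathbf 1<0.$$

This contradicts minimality. ■

We call $X$ the *shortlist*. The lemma will be applied to the following *selection problem*. Agent $i$ has a finite set $B_i$ of options and a bounded random vector $v^i\in\mathbb R^{B_i}$. The vectors are independent. A nonempty set $K\subset B_1\times\dots\times B_N$ and a function $w:K\to\mathbb R$ are public. The aim is to find $x\in K$ maximizing the surplus $w(x)+\sum_iv^i(x_i)$.

Given integers $1\le m_i\le|B_i|$ for $i\ge2$, a *stage* repeats the following round until all agents accept.

1. For each $i\ge2$, apply Lemma 1 to $m_i$ and the distribution of $v^i$ given the transcript so far. This determines public prices $p^i$. Agent $i$ privately draws his shortlist $X_i$, using fresh coins.
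2. Agent 1 announces an $x\in K$ maximizing $w(x)+v^1(x_1)+\sum_{i\ge2}p^i(x_i)$.
3. Each agent $i\ge2$ accepts if $x_i\in X_i$, and rejects otherwise.

The prices are functions of the transcript, so they need not be transmitted.

**Lemma 2** *The expected number of rounds in a stage is $\prod_{i\ge2}|B_i|/m_i$. If $y\in K$ has a higher surplus than the accepted proposal $x$, then $y_i$ is in the final shortlist $X_i$ for some $i\ge2$ with $m_i>1$.*

**Proof.** Given the transcript before a round, $x,X_2,\dots,X_N$ are independent. By Lemma 1(b), the round ends the stage with probability exactly $\prod_{i\ge2}m_i/|B_i|$. This gives the first claim.

For the second, suppose that each $i\ge2$ has either $y_i\notin X_i$ or $m_i=1$. In both cases, $x_i\in X_i$ and Lemma 1(a) imply

$$v^i(y_i)-p^i(y_i)\le v^i(x_i)-p^i(x_i).$$

Adding these inequalities to the one expressing agent 1's choice shows that $y$ is no better than $x$. ■

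In words, any improvement on an accepted proposal must use a shortlist. We can therefore search the shortlists recursively.

**Proposition 1** *For every $N$ and $\varepsilon>0$ there is a constant $C$ with the following property. For every integer $m\ge1$, every selection problem with $|B_i|\le n$ for all $i$, where $n\ge2$, has an exactly efficient protocol of cost at most*

$$C\,n^{\varepsilon}\Big(m+\prod_{i\ge2}\max\{1,|B_i|/m\}\Big).$$

**Proof.** Let $\lambda=\lceil n^{\varepsilon/N}\rceil$. Define a recursive procedure on subsets $B_i'\subset B_i$, starting from $B_i'=B_i$.

The procedure runs a stage on $K\cap\prod_iB_i'$ with

$$m_i=\min\{m,\lceil|B_i'|/\lambda\rceil\},$$

and records the accepted proposal. Each agent $i\ge2$ with $m_i>1$ then announces $X_i$. For each such $i$ in turn, the procedure calls itself with $B_i'$ replaced by $X_i$ and the other sets unchanged. The feasible set of this call is nonempty, since it contains the proposal.

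After $r$ replacements, an agent's set has at most $\lceil n/\lambda^r\rceil$ elements. A replacement always has more than one element, so $r<N/\varepsilon$. The recursion therefore has depth less than $N^2/\varepsilon$, and the number of stages is bounded in terms of $N$ and $\varepsilon$.

By Lemma 2 and induction on the recursion, some recorded proposal is optimal. Run a last stage on the recorded proposals, with each agent's options restricted to those appearing in them and with all $m_i=1$. By Lemma 2, it selects an optimal proposal in $O(1)$ expected rounds.

In every earlier stage, $|B_i'|/m_i\le\lambda\max\{1,|B_i|/m\}$. Its expected number of rounds is thus at most

$$\lambda^{N-1}\prod_{i\ge2}\max\{1,|B_i|/m\}.$$

A round takes $O(\log n)$ bits, and announcing the shortlists takes $O(m\log n)$ bits. Finally, $\lambda^{N-1}\log n=O(n^\varepsilon)$. ■

Taking $m=\lceil n^{1-1/N}\rceil$, we see that for fixed $N$ every selection problem has cost at most

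$$n^{1-1/N+o(1)}.\tag{1}$$

## 4 The Basic Lower Bound

Let each agent $i$ hold a random set $Z_i\subset\{1,\dots,n\}$. The events $e\in Z_i$ are mutually independent, and each has probability $q\le1/2$. A transcript is a *$t$-fold certificate* if, for some element $e$ and some $t$ agents $i$, it implies $e\in Z_i$ with conditional probability one.

For $t=N$, the next result is a search version of the lower bound of Dershowitz, Oshman, and Roth (2021). We also need $t<N$, so we give a direct proof. It divides information among coordinates as in Bar-Yossef et al. (2004).

**Proposition 2** *Let $2\le t\le N$. A protocol of cost $C$ produces a $t$-fold certificate with probability at most $(4N)^tq^{t-1}C$.*

**Proof.** Let $\tau$ be the final transcript. Fix $e$, and put $\rho_i=\Pr\{e\in Z_i\mid\tau\}$. Let $d_i$ be the relative entropy of Bernoulli$(\rho_i)$ from Bernoulli$(q)$, and let $I_e=\sum_i\mathbb Ed_i$.

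The term $\mathbb Ed_i$ is the mutual information between $\tau$ and the indicator of $e\in Z_i$. These indicators are independent and the final transcripts are prefix-free, so

$$\sum_eI_e\le H(\tau)\le C.$$

Taylor's theorem also gives $d_i\ge(\rho_i-q)^2/(2\max\{\rho_i,q\})$.

For a nonempty set $T$ of agents, let $A_T=\mathbb E\prod_{i\in T}|\rho_i-q|$. By the rectangle property,

$$\mathbb E\prod_{i\in T}(\rho_i-q)=\mathbb E\prod_{i\in T}(\mathbf 1\{e\in Z_i\}-q)=0.$$

Hence $A_T$ is twice the expected negative part of $\prod_{i\in T}(\rho_i-q)$.

Suppose first that $T=\{i,j\}$ and that the product is negative, say $a=\rho_i-q>0$ and $b=q-\rho_j\in(0,q]$. If $a\le q$, then $ab\le(a^2+b^2)/2\le2qd_i+qd_j$. If $a>q$, then $d_i\ge a/4$, so $ab\le4qd_i$. It follows that $A_T\le8qI_e$.

For larger $T$, a negative product has a negative factor, whose absolute value is at most $q$. Thus $A_T\le2q\sum_{i\in T}A_{T\setminus\{i\}}$. By induction,

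$$A_T\le2^t\,t!\,q^{t-1}I_e\qquad\text{when }|T|=t.$$

Since $q\le1/2$, the probability that $\rho_i=1$ for all $i\in T$ is at most $2^tA_T$. Summing over $T$ and $e$ completes the proof. ■

We will always take $q=(\ln n/n)^{1/N}$. Then some element is held by all $N$ agents with probability at least $1-1/n$. Nevertheless, for fixed $N$, producing a $t$-fold certificate with probability bounded away from zero costs

$$\Omega\big((n/\ln n)^{(t-1)/N}\big).\tag{2}$$

To turn this into a statement about auctions, consider allocations $(S_1^e,\dots,S_N^e)$, $e=1,\dots,n$, with nonempty bundles. Call this family *$t$-rigid* if, whenever $t$ distinct agents $i$ have pairwise disjoint bundles $S_i^{e_i}$, their indices $e_i$ coincide. Define

$$u^i(S)=\begin{cases}1&\text{if }S\supset S_i^e\text{ for some }e\in Z_i,\\0&\text{otherwise.}\end{cases}\tag{3}$$

These valuations are independent, and $\mathrm{OPT}=N$ with probability at least $1-1/n$.

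After an allocation protocol halts, let each agent with value 1 name an index witnessing this. This adds $O(\log n)$ bits. If the surplus is at least $t$, rigidity makes the extended transcript a $t$-fold certificate. Therefore (2) bounds the cost of reaching surplus $t$ with probability bounded away from zero.

## 5 Application to Combinatorial Auctions

Define

$$\gamma_N=\max_{2\le j\le N}\Big(1-\frac1j\Big)h\Big(\frac1j\Big).$$

For $j=2,\dots,6$, the terms are approximately $0.5$, $0.6122$, $0.6085$, $0.5775$, and $0.5417$. For $j\ge7$ they are below $h(1/7)<0.592$. Hence $\gamma_2=1/2$, while for every $N\ge3$,

$$\gamma_N=\tfrac23h(\tfrac13)=\log\beta,\qquad\beta=(27/4)^{2/9}.$$

The lower bounds use a classical construction.

**Theorem 1** *(Behrend 1946) For fixed $j\ge1$, the set $\{1,\dots,M\}$ has a subset of size $M^{1-o(1)}$ in which $e_1+\dots+e_j=je$ holds only when $e_1=\dots=e_j=e$.*

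Behrend stated the case $j=2$, and his construction covers every $j$. Take the integers with $d$ digits in base $jb$, all digits below $b$, whose digits have the most frequent sum of squares. Sums of $j$ such integers have no carries, and the sphere is strictly convex. This gives at least $b^{d-2}/d$ integers below $(jb)^d$, where $d$ may be any constant.

### 5.1 Unrestricted Valuations

For the upper bound, fix bundle sizes $s_1,\dots,s_N$ with sum at most $L$, and relabel the agents so that $s_1$ is the largest. Finding the best allocation with these sizes is a selection problem with $|B_i|=\binom L{s_i}$. Apply Proposition 1 with $n=2^L$ and $m=\lceil2^{\gamma_NL}\rceil$.

Let $A=\{i\ge2:|B_i|>m\}$, and suppose $a=|A|\ge1$. Since $s_1$ is the largest size, the average of $s_i/L$ over $A$ is at most $1/(a+1)$. The function $h$ is concave, and increasing on $[0,1/2]$. Therefore

$$\sum_{i\in A}\log|B_i|\le a\,h\Big(\frac1{a+1}\Big)L\le(a+1)\gamma_NL.$$

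The product in Proposition 1 is thus at most $m^{a+1}/m^a=m$. The same bound is trivial when $A$ is empty. Since $\varepsilon$ is arbitrary, the cost is at most $2^{\gamma_NL+o(L)}$, uniformly over priors.

Solve these problems one after another, each for the current conditional prior. There are at most $(L+1)^N$ of them. A final stage on their solutions, with all $m_i=1$, picks the best one at a cost polynomial in $L$.

For the lower bound, let $j=\min\{N,3\}$. Give all but $j$ agents the zero valuation, and make at most two items worthless so that we may assume $L=js$. When $j=2$, the $\binom Ls$ even splits form a 2-rigid family. When $j=3$, we use the hashing argument of Coppersmith and Winograd (1990), which we reproduce for completeness.

**Lemma 3** *For $L=3s$, there is a 3-rigid family of $2^{h(1/3)L-o(L)}$ partitions of the items into three bundles of size $s$.*

**Proof.** Put $\Delta=\binom{2s}s$. There are $\binom{3s}s\Delta$ ordered partitions into such bundles, and $\Delta$ of them give a specified bundle to a specified agent.

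Choose a prime $P\in[6\Delta,12\Delta]$. Theorem 1, applied to $\{1,\dots,\lfloor P/2\rfloor\}$, gives a set $E\subset\mathbb Z_P$ of size $P^{1-o(1)}$ with no nonconstant three-term progression. Draw $a$, $b$, and $z_l$ for $l\in L$ independently and uniformly from $\mathbb Z_P$. Write $z(S)=\sum_{l\in S}z_l$, and define

$$g_1(S)=a+z(S),\qquad g_2(S)=b+z(S),\qquad g_3(S)=\frac{a+b+z(L\setminus S)}2.$$

Every partition satisfies $g_1(S_1)+g_2(S_2)=2g_3(S_3)$. Call it *kept* if these three hash values lie in $E$, or equivalently if $g_1(S_1)=g_2(S_2)\in E$. This event has probability $|E|/P^2$ and is independent of $z$.

Suppose $(S_1,S_2,S_3)$ is kept. A different partition with $S_1'=S_1$ is kept only if $z(S_2')=z(S_2)$. One with $S_2'=S_2$ or $S_3'=S_3$ is kept only if $z(S_1')=z(S_1)$. In each case the two sets compared are distinct, so the conditional probability is at most $1/P$.

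Call a kept partition *isolated* if no other kept partition gives any agent the same bundle. As $3\Delta/P\le1/2$, the expected number of isolated partitions is at least

$$\binom{3s}s\frac{\Delta|E|}{2P^2}=2^{h(1/3)L-o(L)}.$$

Fix a draw attaining this number. Suppose bundles $S_1^{e_1},S_2^{e_2},S_3^{e_3}$ from isolated partitions are disjoint. They form a partition whose hash values lie in $E$, so it is kept. By isolation it equals each of the three partitions, and $e_1=e_2=e_3$. ■

In both cases we have a $j$-rigid family of size $n=2^{h(1/j)L-o(L)}$. Under the prior (3), a protocol that is efficient with probability at least $1/2$ reaches surplus $j$ with probability at least $1/2-1/n$. By (2), applied to the $j$ active agents, it costs at least $n^{1-1/j-o(1)}=2^{\gamma_NL-o(L)}$. We have proved our main result.

**Corollary 1** *For fixed $N$, the burden under independence of unrestricted valuations is*

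$$2^{L/2+o(L)}\ \text{ if }N=2,\qquad\qquad(27/4)^{2L/9+o(L)}\ \text{ if }N\ge3.$$

*The lower bounds hold even for values in $\{0,1\}$ and protocols that are efficient only with probability $1/2$.*

In the discrete case we can also let $N$ grow. Call a bundle *small* if it has at most $L/7$ items, and have all agents announce their values for small bundles. This takes at most $N2^{0.592L}\lceil\log(R+1)\rceil$ bits and preserves independence.

At most six agents can receive bundles that are not small. There are at most $(1+NL)^6$ ways to choose these agents and their bundle sizes. Each choice defines a selection problem among the chosen agents. Its public term $w(x)$ is the largest surplus that the others can obtain from small bundles of the remaining items.

By the calculation above, each problem costs at most $\beta^{L+o(L)}$; those with at most one agent are trivial. The chosen agents then announce their values for each solution, which identifies the best one. This yields

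**Corollary 2** *For unrestricted valuations with precision $R$, the burden under independence is at most $N^6\log(R+1)\,\beta^{L+o(L)}$, where the $o(L)$ term does not depend on $N$ or $R$. The burden therefore equals $\beta^{L+o(L)}$ whenever $3\le N\le2^{o(L)}$ and $\log R\le2^{o(L)}$.*

### 5.2 Submodular Valuations

The upper bound applies as it stands. For the lower bound, keep $j$, $s$, and the rigid families of the previous subsection. Following the submodular construction of Nisan and Segal, replace (3) by

$$u^i(S)=\frac{\min\{|S|,s\}}s-\frac1{2s}\,\mathbf 1\big\{|S|=s\text{ and }S\ne S_i^e\text{ for all }e\in Z_i\big\}.$$

The marginal value of an item is $1/s$ at bundle sizes below $s-1$. It lies in $[1/(2s),1/s]$ at size $s-1$, lies in $[0,1/(2s)]$ at size $s$, and is zero thereafter. Thus $u^i$ is nondecreasing and submodular.

Surplus $j$ requires each active agent to receive at least $s$ items, and hence exactly $s$. It is attained precisely when each receives a bundle $S_i^e$ with $e\in Z_i$. The previous reduction therefore applies unchanged.

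**Corollary 3** *For fixed $N$, the burden under independence of submodular valuations is $2^{L/2+o(L)}$ if $N=2$, and $\beta^{L+o(L)}$ if $N\ge3$.*

### 5.3 Homogeneous Valuations

Here an agent's options are the quantities $0,\dots,L$, so (1) gives the upper bound $L^{1-1/N+o(1)}$.

For the converse, apply Theorem 1 with $j=N-1$ and $M=\lfloor L/N\rfloor$. Use the resulting set, of size $n=L^{1-o(1)}$, as the universe for the sets $Z_i$. An agent $i<N$ *likes* the quantities $e\in Z_i$. Agent $N$ likes the quantities $L-(N-1)e$ for $e\in Z_N$. Put

$$u^i(S)=\frac{|S|+\mathbf 1\{i\text{ likes }|S|\}}{L+1}.$$

These are admissible homogeneous valuations. The surplus never exceeds $(L+N)/(L+1)$. It equals this number exactly when all agents receive liked quantities that sum to $L$. By Theorem 1, such an allocation identifies an element common to all $Z_i$. Conversely, every common element gives such an allocation. Applying (2) with $t=N$, we obtain

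**Corollary 4** *For fixed $N$, the burden under independence of homogeneous valuations is $L^{1-1/N+o(1)}$.*

With homogeneous items, then, every additional agent raises the exponent. The trade-off behind Corollary 1 is absent, because each agent still has on the order of $L$ relevant options.

## 6 Approximation

A protocol is a *$c$-approximation* for a prior if its expected surplus is at least $\mathbb E[\mathrm{OPT}]/c$.

### 6.1 The Upper Bound

The idea is to let a share $1/k$ of the agents claim bundles in turn, each imitating his part in an efficient allocation. The set of items claimed so far has entropy at most about $Lh(1/k)$. By independence, it carries at most about a $1/N$ share of this much information about a typical next agent. Over $N/k$ steps, the imitation therefore loses only about $Lh(1/k)/k$ in relative entropy.

**Lemma 4** *Let $k\ge8$ be an integer dividing $N$, and let $W,\delta>0$. Let $D$ be an independent prior on discrete valuations under which $u^i(L)\le W/(32k)$ always holds for all $i$, and $\Pr\{\mathrm{OPT}\ge W\}\ge\delta$. There is a protocol using $O(N(L+\log N))$ bits that, with probability at least*

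$$\frac{\delta}{4N^2}\,2^{-8Lh(1/k)/k},$$

*produces an allocation publicly known to have surplus at least $W/(4k)$.*

**Proof.** Let $\mu$ be $D$ conditioned on $\mathrm{OPT}\ge W$. For each profile $u$, fix an efficient allocation $(S_1,\dots,S_N)$. Let $a_i$ be $u^i(S_i)$ rounded down to a multiple of $W/(2N)$. Under $\mu$, the sum $A=\sum_ia_i$ is at least $W/2$.

Put $t=N/k$. For a sequence $\sigma=(i_1,\dots,i_t)$ of distinct agents, let $Y_0=(\emptyset,0)$ and

$$Y_r=\big(S_{i_1}\cup\dots\cup S_{i_r},\ a_{i_1}+\dots+a_{i_r}\big).$$

The second coordinate takes at most $N^2$ values. Let $G$ be the event that the second coordinate of $Y_t$ is at least $W/(4k)$. Define

$$\Lambda(\sigma)=\sum_{r=1}^t\mathbb E_\mu\,\mathrm{KL}\big(\mu(u^{i_r}\mid Y_{r-1})\,\big\|\,D_{i_r}\big),\qquad\Gamma=Lh(1/k)+\log(N^2/\delta).$$

We first find a sequence with

$$\mu(G)\ge1/2\quad\text{and}\quad\Lambda(\sigma)\le4\Gamma/k.\tag{4}$$

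Choose $\sigma$ uniformly at random. For a fixed profile in the support of $\mu$, the sampled sum has mean $A/k$. Sampling is without replacement, so its variance is at most $\sum_ia_i^2/k\le AW/(32k^2)$. By Chebyshev's inequality, it falls below $A/(2k)$ with probability at most $W/(8A)\le1/4$. Hence $\mathbb E_\sigma\mu(G)\ge3/4$.

Next, because $D$ is a product, every function $Y$ of the profile satisfies

$$\sum_i\mathbb E_\mu\mathrm{KL}\big(\mu(u^i\mid Y)\,\|\,D_i\big)\le\mathbb E_\mu\mathrm{KL}\big(\mu(u\mid Y)\,\|\,D\big)=H_\mu(Y)+\mathrm{KL}(\mu\|D).\tag{5}$$

The last term is at most $\log(1/\delta)$.

Averaged over $\sigma$, each item belongs to the first coordinate of $Y_{r-1}$ with probability at most $1/k$. Subadditivity of entropy and concavity of $h$ give

$$\mathbb E_\sigma H_\mu(Y_{r-1})\le Lh(1/k)+2\log N.$$

Given $i_1,\dots,i_{r-1}$, the agent $i_r$ is uniform among at least $N/2$ agents. By (5), the $r$th term of $\Lambda$ therefore has mean at most $2\Gamma/N$. Thus $\mathbb E_\sigma\Lambda\le2\Gamma/k$.

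By Markov's inequality, each condition in (4) fails with probability strictly below $1/2$. Fix a sequence satisfying both.

The protocol is as follows. Agent $i_r$ sees the previous announcement $y_{r-1}$ and his own valuation. He announces $y_r$, drawn from

$$\mu\big(Y_r\mid Y_{r-1}=y_{r-1},\,u^{i_r}\big).$$

If the conditioning event has probability zero, he repeats $y_{r-1}$. Each announcement adds previously unclaimed items, together with an amount no greater than their value to the speaker. If $y_t$ satisfies $G$, the announcements therefore exhibit the required allocation.

Let $\nu$ be the law of $(u^{i_1},y_1,\dots,u^{i_t},y_t)$ when the protocol is run under $D$. Let $\mu'$ be the law of the same process when each $u^{i_r}$ is instead drawn from $\mu(u^{i_r}\mid Y_{r-1}=y_{r-1})$.

By induction, $y_r$ has the same law under $\mu'$ as $Y_r$ has under $\mu$. In particular, $\mu'(G)\ge1/2$. By the chain rule, $\mathrm{KL}(\mu'\|\nu)=\Lambda(\sigma)$. Data processing now gives

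$$\Lambda(\sigma)\ge\mu'(G)\log\frac1{\nu(G)}-1.$$

Hence $\nu(G)\ge2^{-2\Lambda(\sigma)-2}\ge2^{-8\Gamma/k-2}$. Since $k\ge8$, this is at least the stated probability. ■

A failed attempt leaves the agents independent, so we can try again with the updated prior.

**Proposition 3** *For all $N$, $L$, and $c\ge2$, every independent prior on unrestricted valuations with precision $R$ has a $c$-approximation of cost*

$$\mathrm{poly}(N,L,\log R)\cdot2^{O(L\log c/c^2)},$$

*where the polynomial and the implied constant are absolute.*

**Proof.** For $c<512$, full revelation meets the bound. Otherwise let $k=\lfloor c/64\rfloor\ge8$. If $N\le k$, auction the grand bundle. If $N>k$, add agents with zero valuations until $k$ divides $N$, which at most doubles $N$.

All agents first announce $u^i(L)$. We condition on these announcements throughout. Let $M$ be the largest of them, so that $M\le\mathrm{OPT}\le NM$. We may assume $M>0$.

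Put $\delta=1/(2N^2)$. Consider in turn the thresholds $W=2^r\cdot32kM\le NM$, for $r=0,1,\dots$. There are at most $N$ of them.

For each threshold, run the protocol of Lemma 4 repeatedly, constructing it each time for the current conditional prior. Stop when it succeeds, or when the conditional probability of $\mathrm{OPT}\ge W$ is below $\delta$. The expected number of attempts per threshold is at most

$$8N^4\,2^{8Lh(1/k)/k}.$$

Since $h(1/k)\le\log(ek)/k$, the cost is as claimed.

Among the allocations found and the award of the grand bundle to its highest bidder, output the one with the highest guaranteed surplus.

Say that a *miss* occurs if we stop without success at some threshold $W\le\mathrm{OPT}$. By the stopping rule, this has probability at most $N\delta=1/(2N)$. Misses thus contribute at most $M/2$ to $\mathbb E[\mathrm{OPT}]$, which is at most half of it.

Suppose there is no miss. If $\mathrm{OPT}<32kM$, the grand bundle yields at least $\mathrm{OPT}/(32k)$. Otherwise some threshold satisfies $W\le\mathrm{OPT}<2W$, and its allocation yields at least $\mathrm{OPT}/(8k)$. The expected surplus is therefore at least $\mathbb E[\mathrm{OPT}]/(64k)\ge\mathbb E[\mathrm{OPT}]/c$. ■

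### 6.2 The Lower Bound

Two partitions are *qualitatively independent* if every class of one meets every class of the other.

**Theorem 2** *(Gargano, Körner, and Vaccaro 1993) For fixed $N\ge2$, the largest family of pairwise qualitatively independent partitions of $L$ items into $N$ classes has size $2^{(2/N+o(1))L}$.*

The theorem is often stated with an upper limit. The limit exists because such families can be multiplied on disjoint sets of items.

**Proposition 4** *Fix $N\ge2$ and $\varepsilon>0$. There are independent priors on valuations with values in $\{0,1\}$ under which realizing a share $1/N+\varepsilon$ of $\mathbb E[\mathrm{OPT}]$ costs at least $2^{(2/N^2-o(1))L}$ bits.*

**Proof.** The family in Theorem 2 is 2-rigid. Let $n$ be its size, and use the prior (3), so that $\mathbb E[\mathrm{OPT}]\ge N(1-1/n)$.

If a protocol reaches surplus at least 2 with probability $\pi$, its expected surplus is at most $1+N\pi$. The stated share therefore requires $\pi\ge\varepsilon-o(1)$. By (2) with $t=2$, the cost is $\Omega((n/\ln n)^{1/N})=2^{(2/N^2-o(1))L}$. ■

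For fixed $c\ge2$ and $N>c$, apply this result with $\lfloor c\rfloor+1$ active agents. A $c$-approximation may then cost $2^{(2/(c+1)^2-o(1))L}$ bits. The exponent in Proposition 3 is thus optimal up to a factor $O(\log c)$.

## 7 Conclusion

Independence saves an exponential factor in the communication needed for efficiency, without any assumption on the form of preferences. The remaining burden is still exponential, and three agents already attain its exponent.

Both of our protocols rely on the fact that independence survives public communication, so a failed attempt leaves a problem of the same kind. They also require exact knowledge of the prior, and we have not bounded the computation needed to update it. Whether comparable savings are possible from a limited number of samples remains open. We have also not determined whether the factor $\log c$ in Proposition 3 is necessary.
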